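# STABILITY IN VECTOR-VALUED AND SET-VALUED OPTIMIZATION: THE ROLES OF REFLEXIVITY AND THE BANACH–SAKS PROPERTY

Claude

*Autonomous unpublished manuscript*

We study the lower convergence of efficient points when the epigraphs of a sequence of problems converge in the sense of Painlevé–Kuratowski, the feasible sets lie in one compact set, and the ordering cone has interior points and a bounded base. Huang proved this convergence under two further hypotheses: a uniform lower bound, and a norm compactness condition on the efficient points of the approximate problems. We show that both can be deleted from his theorem, for all such cones, if and only if the objective space is reflexive. We then consider set-valued problems whose limit has compact values and a weakly closed upper image, and whose approximations have the domination property. For these, the corresponding statement holds if and only if the objective space has the Banach–Saks property.

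**Key Words: Efficient Point; Painlevé–Kuratowski Convergence; Mosco Convergence; Reflexivity; Banach–Saks Property; Stability**

## 1. INTRODUCTION

A basic stability question in vector optimization is whether each efficient point of a problem is a limit of efficient points of the problems that approximate it. Attouch and Riahi [1] treated this question through set convergence, with an application to multicriteria problems in finite dimensions. Huang [2, Theorem 3.1] extended that application to a Banach space $Y$ ordered by a cone with interior points and a bounded base. He assumes Painlevé–Kuratowski convergence of the epigraphs and a common compact set containing the feasible sets. He also assumes a uniform lower bound, called (a), and a condition (d) which says that bounded sets of efficient points of the approximate problems are relatively norm compact. In infinite dimensions (d) is restrictive, and it concerns the very sets whose behaviour one wants to predict.

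Convergence of efficient sets was also studied by Luc, Lucchetti and Malivert [3]. Later results rest on convexity of the sets [4, 5], on convexity together with a vector form of Mosco convergence [6], or on strict efficiency together with Hausdorff-type continuity of the data [7]. See [8] for recent work on strict efficiency and bounded bases. We know of no earlier result that removes (d) for nonconvex problems in infinite dimensions under Painlevé–Kuratowski convergence alone. The apparent obstacle is that this convergence says nothing about weak limits.

We show that it does control weak limits when the cone has interior points and the limit objective has compact convex values. It follows that (a) and (d) can both be deleted from Huang's theorem when $Y$ is reflexive. Conversely, every nonreflexive space carries a cone of the above type for which neither can be deleted. For limit maps with arbitrary compact values and a weakly closed upper image, the exact condition on $Y$ is the Banach–Saks property.

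Section 2 fixes the terminology and lists the results we quote. Section 3 contains the theorems and their proofs, and Section 4 sums up.

## 2. CONCEPTS AND NOTATIONS

Throughout, $X$ is a metric space, $Y$ is a real Banach space, and $C\subset Y$ is a nontrivial closed convex pointed cone. The closed unit ball of a space $Z$ is $B_Z$. The set of efficient points of $A\subset Y$, written $ext_{-C}A$ in [2], is
$$\operatorname{Min}A=\{y\in A: A\cap(y-C)=\{y\}\}.$$
Note that $\operatorname{Min}(A+C)=\operatorname{Min}A$.

*Definition* 2.1 — The cone $C$ is *admissible* if $\operatorname{int}C\ne\emptyset$ and some $l\in Y^*$ satisfies $l(c)\ge\|c\|$ for all $c\in C$.

Up to scaling $l$, this is the assumption on the cone in [2, Theorem 3.1]. It is unaffected by equivalent renorming.

*Definition* 2.2 — For subsets $D_n$ of a metric space, $\liminf D_n$ is the set of $z$ with $\operatorname{dist}(z,D_n)\to0$, and $\limsup D_n$ is the set of $z$ for which this holds along a subsequence. Both sets are closed. We write $D_n\overset{P.K.}{\to}D$ if both equal $D$. In a Banach space, $D_n$ *Mosco converges* to $D$ if $D\subset\liminf D_n$ and $D$ contains every weak limit of points $z_k\in D_{n_k}$ with $n_1<n_2<\cdots$.

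*Definition* 2.3 — A *problem* $(E,F)$ consists of a nonempty set $E\subset X$ and a map $F:E\to2^Y$ with nonempty values. Functions are regarded as maps with singleton values. The *upper image* is $F(E)+C$, and
$$\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\}\subset X\times Y.$$

For problems $(E_n,F_n)$ and $(E,F)$ we consider the following conditions. The first four are labelled as in [2].

(a) $l$ is bounded below on $\bigcup_nF_n(E_n)$.

(b) $\operatorname{epi}F_n\overset{P.K.}{\to}\operatorname{epi}F$.

(c) All the sets $E_n$ lie in one compact set $K\subset X$.

(d) $\rho B_Y\cap\bigcup_n\operatorname{Min}F_n(E_n)$ is relatively compact for every $\rho>0$.

(e) $F_n(E_n)\subset\operatorname{Min}F_n(E_n)+C$ for every $n$ (the domination property).

The conclusion we are interested in is
$$\emptyset\ne\operatorname{Min}F(E)\subset\liminf_{n\to\infty}\operatorname{Min}F_n(E_n).\tag{S}$$

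By *Huang's theorem* we mean [2, Theorem 3.1]. It states that (a)–(d) imply (S) when $X$ is a Banach space, $C$ is admissible, $E_n$ and $E$ are closed, and the objectives are functions with closed level sets $\{x:f(x)\in y-C\}$. In that setting (e) follows from (c), by Lemma 3.1 below.

*Definition* 2.4 — A Banach space has the *Banach–Saks property* if each bounded sequence has a subsequence whose arithmetic means converge in norm.

Uniformly convex spaces have this property, and some reflexive spaces lack it. We use the following known facts.

**(F1)** (Kadec–Pełczyński; see [9, Theorem 1.5.6].) A bounded subset of a Banach space which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.

**(F2)** A reflexive space has an equivalent norm that is Fréchet differentiable off the origin [10]. Each of its separable subspaces lies in a complemented separable subspace [11].

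**(F3)** (Nishiura–Waterman, Rosenthal; see [12, Proposition 2.3 and Theorem 2.4].) A space with the Banach–Saks property is reflexive. A reflexive space without it contains a weakly null sequence $(u_n)$ in its unit ball such that, for some $M>0$ and all scalars $\alpha_n$,
$$\sum_{n\in G}|\alpha_n|\le M\Big\|\sum_{n\in G}\alpha_nu_n\Big\|\quad\text{whenever }|G|\le\min G.$$

**(F4)** Every separable Banach space embeds isometrically in $\mathcal C[0,1]$, which has a monotone Schauder basis [9, Chapter 1].

## 3. STABILITY OF THE SET OF EFFICIENT POINTS

We begin with the results that cover vector-valued problems. The statements come first, followed by the lemmas and proofs.

***Theorem* 3.1** — *Let $Y$ be reflexive and $C$ admissible. Assume (b), (c) and (e), and let $F$ be single-valued or, more generally, have compact convex values. Then (S) holds, and $F_n(E_n)+C$ Mosco converges to $F(E)+C$.*

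***Theorem* 3.2** — *For a Banach space $Y$ the following are equivalent, where (ii)–(iv) refer to all admissible cones in $Y$.*

*(i) $Y$ is reflexive.*

*(ii) Huang's theorem remains true when both (a) and (d) are deleted.*

*(iii) It remains true when (a) is deleted.*

*(iv) It remains true when (d) is deleted.*

*Remark* 3.1 : Theorem 3.1 requires no convexity of the feasible sets, the epigraphs or the upper images. Neither half of admissibility can be dropped. To see this, let $X$ be a single point, $f=0$ and $f_n=-c_n$ with $c_n\in C$. Then (b) says that $C-c_n\overset{P.K.}{\to}C$, and (S) says that $c_n\to0$.

(i) In $\mathbb R\times\ell_2$, the cone $C=\{(t,w):t\ge\sum_i|w(i)|\}$ has a functional $l$ but no interior. Let $c_n=r_n(1,e_n)$ with $r_n>0$. Suppose that points $(t_n,w_n)\in C-c_n$ converge to $(t,w)$ along a subsequence. Then $t_n\ge\sum_{i\le k}|w_n(i)|-|w_n(n)|$ for $n>k$, and $w_n(n)\to0$. Hence $(t,w)\in C$, and (b) holds. Taking $r_n=n$ and $r_n=1$ shows that neither (a) nor (d) can be deleted from [2, Theorem 3.2], which allows an empty interior.

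(ii) Suppose that $Y$ is reflexive and no functional $l$ exists. By separation, $0$ lies in the closed convex hull of the unit vectors of $C$. It is an extreme point of that weakly compact set, because $C$ is pointed. The theorems of Milman and Eberlein–Šmulian give unit vectors $c_n\in C$ tending weakly to $0$. Since $C$ is weakly closed, (b) holds, while (S) fails.

In what follows, $D_n=F_n(E_n)+C$ and $D=F(E)+C$. The first lemma is the classical existence argument.

*Lemma* 3.1 — If $F$ has compact values and all the sets $\{x:(x,y)\in\operatorname{epi}F\}$ are compact, then $F(E)\subset\operatorname{Min}F(E)+C$. In particular, $\operatorname{Min}F(E)\neq\emptyset$ if (b) and (c) hold and $F$ has compact values.

PROOF : Let $\{y_i\}$ be a chain in $F(E)$. The corresponding level sets are nonempty, compact and nested, so they have a common point $x$. The sets $F(x)\cap(y_i-C)$ are then nonempty, compact and nested. A common point of these is a lower bound for the chain, so Zorn's lemma gives the first assertion. Under (b) and (c), $\operatorname{epi}F$ is a closed subset of $K\times Y$, which gives the second. ∎

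*Lemma* 3.2 — Assume (b), (c) and $\operatorname{int}C\ne\emptyset$.

(i) $D\subset\liminf D_n$.

(ii) If $z_k\in D_{n_k}$ is a bounded sequence and $n_1<n_2<\cdots$, then after passing to a subsequence there is $x\in E$ with $\limsup(z_k+C)\subset F(x)+C$.

(iii) If (e) holds and $y\in D\setminus\liminf\operatorname{Min}F_n(E_n)$, then there are $x\in E$, $\delta>0$ and $c_k\in C$ with $\|c_k\|=\delta$ such that
$$y+\limsup(C-c_k)\subset F(x)+C.$$

PROOF : Part (i) is immediate from (b).

For (ii), choose $x_k$ with $(x_k,z_k)\in\operatorname{epi}F_{n_k}$, and pass to a subsequence along which $x_k\to x$. By (b), $(x,w)\in\operatorname{epi}F$ for every $w\in\limsup(z_k+C)$. Such points $w$ exist, since a large multiple of an interior point of $C$ lies in every $z_k+C$. In particular $x\in E$.

For (iii), take $y_n\in D_n$ with $y_n\to y$. By (e), there are $z_n\in\operatorname{Min}F_n(E_n)$ with $y_n-z_n\in C$. Along a subsequence, $\|y_n-z_n\|\ge\delta>0$. Put $c_n=\delta(y_n-z_n)/\|y_n-z_n\|$. Then $y_n-c_n\in z_n+C\subset D_n$, and we apply (ii) to these points. ∎

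The next lemma passes from norm limits to weak limits.

*Lemma* 3.3 — Let $\operatorname{int}C\neq\emptyset$, and let $A\subset Y$ be nonempty, compact and convex. If $z_n\to z$ weakly and $\limsup(z_n+C)\subset A+C$, then $z\in A+C$.

PROOF : Suppose not. Since $A+C$ is closed, there is $w\in z+\operatorname{int}C$ with $w\notin A+C$. We construct $n_1<n_2<\cdots$ such that
$$w\notin A_k+C,\qquad\text{where }A_k=\operatorname{co}(A\cup\{z_{n_1},\dots,z_{n_k}\}).$$
This holds for $A_0=A$. Suppose that it holds for $k$ and that no suitable $n_{k+1}$ exists. Then for all large $n$,
$$w\in(1-\lambda_n)a_n+\lambda_nz_n+C$$
with $a_n\in A_k$ and $\lambda_n\in[0,1]$. As $A_k$ is compact, we may assume $a_n\to a\in A_k$ and $\lambda_n\to\lambda$.

If $\lambda=0$, the boundedness of $(z_n)$ gives $w\in a+C$. If $\lambda>0$, the points $(w-(1-\lambda_n)a_n)/\lambda_n\in z_n+C$ converge in norm, so their limit lies in $A+C$. Hence $w\in(1-\lambda)a+\lambda A+C$. In both cases $w\in A_k+C$, a contradiction. So the construction continues indefinitely.

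By Mazur's theorem, some convex combination $v$ of the $z_{n_k}$ is so close to $z$ that $w-v\in C$. But $v\in A_k$ for some $k$, which is impossible. ∎

The cone in the next lemma is modelled on $L$-orthogonal sequences, that is, sequences in the unit ball with $\|u+u_n\|\to\|u\|+1$ for all $u$. Kadets, Shepelska and Werner [13] showed that these exist after renorming exactly when the space contains $\ell_1$; see also [14]. We need only a one-sided version, for which nonreflexivity is enough.

*Lemma* 3.4 — If $Y$ is not reflexive, there are an admissible cone $C$ and a bounded sequence $c_n\in C$, bounded away from $0$, such that $C-r_nc_n\overset{P.K.}{\to}C$ for every sequence $r_n>0$.

PROOF : Identify $Y$ with $\mathbb R\times Z$, where $Z$ is not reflexive, and take $g\in Z^*$ of norm one. The closed convex set $\{u:g(u)=1,\ \|u\|\le2\}$ contains a translate of a ball of $\ker g$, so it is not weakly compact. By (F1) it contains a basic sequence $(u_n)$. Let $\kappa$ be the basis constant.

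Compose $g$ with the tail projections of this basis and extend by the Hahn–Banach theorem. This gives $g_k\in Z^*$ with $\|g_k\|\le1+\kappa$ and
$$g_k(u_n)=1\quad(n\ge k),\qquad g_k(u_n)=0\quad(n<k).$$

Let $d_k(u)$ be the distance from $u$ to $\operatorname{span}\{u_n:n\ge k\}$. It increases with $k$, and
$$\lim_kd_k(u)\ge\frac{\|u\|}{2\kappa+1}.\tag{1}$$
Indeed, suppose the limit is less than $r$. Choose $v\in\operatorname{span}\{u_1,\dots,u_m\}$ for some $m$, and then $v'\in\operatorname{span}\{u_n:n>m\}$, both at distance less than $r$ from $u$. Then $\|v\|\le\kappa\|v-v'\|<2\kappa r$, so $\|u\|<(2\kappa+1)r$.

Define
$$q(u)=\sup_k\big(g_k(u)+\tfrac12d_k(u)\big),\qquad C=\{(t,u):t\ge q(u)\}.$$
The function $q$ is continuous and sublinear, so $C$ is a closed convex cone with interior points. Let $g_\infty$ be a weak\* cluster point of $(g_k)$. By (1), $t-g_\infty(u)\ge\|u\|/(4\kappa+2)$ on $C$. On $C$ we also have $|t|\le(t-g_\infty(u))+\|g_\infty\|\|u\|$. Hence a multiple of $t-g_\infty(u)$ serves as $l$, and $C$ is admissible.

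Since $\|u_n\|\le2$, we have $q(u_n)\le1$. Thus $c_n=(1,u_n)\in C$, and $C\subset C-r_nc_n$. If $(t,u)\in C-r_nc_n$ and $n\ge k$, then
$$t\ge q(u+r_nu_n)-r_n\ge g_k(u)+\tfrac12d_k(u).$$
So every point of $\limsup(C-r_nc_n)$ satisfies $t\ge g_k(u)+\frac12d_k(u)$ for all $k$, and therefore lies in $C$. ∎

PROOF OF THEOREM 3.1 : Mosco convergence follows from Lemma 3.2(i), (ii) and Lemma 3.3. By Lemma 3.1, $\operatorname{Min}F(E)\ne\emptyset$.

Suppose that $y\in\operatorname{Min}F(E)$ violates (S), and take $x,\delta,c_k$ from Lemma 3.2(iii). By reflexivity we may assume that $c_k\to c\in C$ weakly. Then $l(c)\ge\delta$, so $c\ne0$. Lemma 3.3, applied to $y-c_k$, gives $y-c\in F(x)+C$. This contradicts the minimality of $y$. ∎

PROOF OF THEOREM 3.2 : Theorem 3.1 and Lemma 3.1 show that (i) implies (ii), which implies (iii) and (iv).

If $Y$ is not reflexive, take $C$ and $c_n$ from Lemma 3.4. Let $E_n=E$ be one point, $f=0$ and $f_n=-r_nc_n$. Then (b) and (c) hold. For $r_n=n$ condition (d) holds, and for $r_n=1$ condition (a) holds. In both cases (S) fails, so (iii) and (iv) are false. ∎

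We now turn to limit maps whose values need not be convex.

***Theorem* 3.3** — *Let $Y$ have the Banach–Saks property and let $C$ be admissible. Assume (b), (c) and (e). If $F$ has compact values and $F(E)+C$ is weakly closed, then (S) holds.*

***Theorem* 3.4** — *Suppose that $Y$ lacks the Banach–Saks property. Then there are an admissible cone, a compact metric space $X$, and problems satisfying (a), (b), (c) and (e) for which (S) fails, although $F$ has compact values and $F(E)$ is weakly compact. Hence the assertion of Theorem 3.3 holds for all admissible cones in a Banach space if and only if that space has the Banach–Saks property.*

*Remark* 3.2 : (i) Suppose that $E_n$ and $E$ are compact, and that $F_n$ and $F$ are upper semicontinuous with compact values. Then their images are compact, so (e) holds and $F(E)+C$ is weakly closed. Thus, for admissible cones in spaces with the Banach–Saks property, Theorem 3.3 removes (a) and (d) from [2, Theorem 3.5]. Here we read that theorem with Painlevé–Kuratowski convergence and compact $K$, as in the lemmas used to prove it.

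(ii) Weakly compact convex values do not suffice in Theorems 3.1 and 3.3. Let $X$ be a point, $C=\{(t,u)\in\mathbb R\times\ell_2:t\ge\|u\|\}$ and $F=\{0\}\times2B_{\ell_2}$. Take finitely supported vectors $a_k$ dense in $2B_{\ell_2}$, and indices $j_n\ge n$ beyond the supports of $a_1,\dots,a_n$. Form $F_n$ from $\{(0,a_k):k\le n\}$ by replacing $(0,a_k)$ with $(-1,a_k-e_{j_n})$ whenever $\|a_k\|<1$. For fixed $u$, uniformly in $k\le n$,
$$\|u-a_k+e_{j_n}\|^2=\|u-a_k\|^2+1+o(1).$$
Hence $F_n+C$ converges to $\{t\ge\max(0,\|u\|-2)\}=F+C$. However, the sets $F_n$ stay away from $0\in\operatorname{Min}F$.

The first lemma for Theorem 3.3 is a nonconvex variant of the density theorems of Arrow–Barankin–Blackwell type (see [8]). Its proof is a standard penalization.

*Lemma* 3.5 — Let $Y$ be reflexive, $C$ admissible, and $D=D+C$ weakly closed. For every $y$ in a dense subset of $\operatorname{Min}D$ there is $s\in Y^*$ such that $s(c)\ge\|c\|$ on $C$ and
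$$s(z-y)\ge-o(\|z-y\|)\quad\text{as }z\to y,\ z\in D.\tag{2}$$

PROOF : The statement is invariant under renorming, after scaling $s$. By (F2) we may therefore assume that $\|\cdot\|^2$ is Fréchet differentiable.

Let $\varphi(z)=\operatorname{dist}(z,-C)^2$. This continuous convex function is Fréchet differentiable, because at each point it is touched from above by a function $\|\cdot+c\|^2$ with $c\in C$. Since $\varphi(z-c)\le\varphi(z)$ for $c\in C$, we have $\varphi'(z)\ge0$ on $C$.

After a translation, it suffices to approximate a minimal point located at $0$. Let $y_k$ minimize $l+k\varphi$ on the weakly compact set $D\cap B_Y$. Then $l(y_k)+k\varphi(y_k)\le0$, so $\varphi(y_k)\to0$. Thus $y_k+c_k\to0$ for some $c_k\in C$. Every weak cluster point of $(y_k)$ lies in $D\cap(-C)=\{0\}$. Hence $y_k\to0$ weakly, and $\|c_k\|\le l(c_k)\to0$. So $y_k\to0$ in norm.

For large $k$, the point $y_k$ is therefore a local minimizer of $l+k\varphi$ on $D$. The functional $s=l+k\varphi'(y_k)$ has the required properties at $y_k$. Finally, suppose $y_k-c\in D$ with $c\in C\setminus\{0\}$. Then $y_k-\lambda c\in D$ for $0<\lambda\le1$, contrary to (2). So $y_k\in\operatorname{Min}D$. ∎

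*Lemma* 3.6 — Let $Y$ have the Banach–Saks property, let $\operatorname{int}C\neq\emptyset$, and let $s\in Y^*$ satisfy $s(c)\ge\|c\|$ on $C$. Let $A$ be compact, with $A\cap(-C)\subset\{0\}$ and $s(a)\ge-o(\|a\|)$ as $a\to0$ in $A$. If $c_n\in C$ and $\|c_n\|=\delta>0$, then $\limsup(C-c_n)\not\subset A+C$.

PROOF : Passing to a subsequence, assume that $c_n\to\bar c$ weakly. Then $s(\bar c)\ge\delta$. For $G\subset Y$ put $TG=\limsup(G-c_n)$, and suppose that $TC\subset A+C$.

Call $G$ *shallow* if, for all $\rho,\eta>0$, there is a compact set $Q\subset\{s\ge-\eta\}$ with $G\cap\rho B_Y\subset Q+C$. Clearly $s\ge0$ on every shallow set.

*Step 1: $TC$ is shallow.* Fix $\rho,\eta>0$ and put $\beta=\rho(1+\|s\|)$. Choose $\theta\in(0,\frac12]$ with $2\theta\beta\le\eta$. Then choose $r>0$ such that $s(a)\ge-\theta\|a\|$ for $a\in A\cap rB_Y$. The compact set $\{a\in A:\|a\|\ge r\}$ misses $-C$. So there is $\lambda\in(0,1]$ such that all its points are at distance greater than $\lambda\rho$ from $-C$.

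Let $w\in TC\cap\rho B_Y$. Each set $C-c_n$ is convex and contains $0$, so $\lambda w\in TC$. Write $\lambda w=a+c$ with $a\in A$ and $c\in C$. Then $\|a\|<r$, and
$$\|a\|\le\lambda\rho+s(c)\le\lambda\beta+\theta\|a\|.$$
Hence $\|a\|\le2\lambda\beta$ and $s(a/\lambda)\ge-\eta$. We may take $Q=\lambda^{-1}A\cap\{s\ge-\eta\}$.

*Step 2: if $G$ is shallow, so is $TG$.* Given $\rho$ and $\eta$, choose nonempty compact sets $Q_1,Q_2\subset\{s\ge-\eta/2\}$ with
$$G\cap(\rho+\delta+1)B_Y\subset Q_1+C,\qquad TC\cap\big(\rho+\max_{a\in Q_1}\|a\|\big)B_Y\subset Q_2+C.$$
Let $w\in TG\cap\rho B_Y$. Along a subsequence there are $w_n\to w$ and $a_n\in Q_1$ with $w_n+c_n\in a_n+C$, and we may assume $a_n\to a\in Q_1$. Then $w-a\in TC$. Hence $w\in Q_1+Q_2+C$.

*Step 3.* Choose $e\in\operatorname{int}C$ with $s(e)<\delta$, and put $w=e-\bar c$. Then $s(w)<0$. By Steps 1 and 2, $Nw\notin T^NC$ for every $N\ge1$.

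If $v\notin TG$, then $v+c_n\notin G$ for all large $n$. We can therefore choose $n_1<n_2<\cdots$ such that
$$Nw+c_{n_{i_1}}+\dots+c_{n_{i_k}}\notin T^{N-k}C\quad\text{whenever }k\le N<i_1<\dots<i_k.\tag{3}$$
Indeed, only finitely many of these conditions have $i_k=i$. Given the earlier choices, each of them holds when $n_i$ is large.

Let $(d_j)$ be a subsequence of $(c_{n_i})$ whose arithmetic means converge in norm. Their limit is $\bar c$, so
$$w+\frac1N\sum_{j=N+1}^{2N}d_j\to e\in\operatorname{int}C.$$
By (3) with $k=N$, none of these points lies in $C$. This is a contradiction. ∎

Theorem 3.4 rests on the next lemma. It produces a weakly null sequence that is one-sidedly $L$-orthogonal up to a compact error. The use of tail projections in $\mathcal C[0,1]$ follows an idea from van Dulst's renorming for Opial's condition [15].

*Lemma* 3.7 — Let $Z$ be separable and reflexive, without the Banach–Saks property. There are continuous sublinear functions $p,q$ on $Z$ with $\frac14\|\cdot\|\le p\le q$, a weakly null sequence $(v_j)$ with $q(v_j)\le1$, and a compact convex set $Q\ni0$ with the following properties.

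(i) $\liminf_jq(u+v_j)\ge p(u)+1$ for every $u\in Z$.

(ii) If $p(u)\le1$, then $q(u-a)\le p(u)$ for some $a\in Q$.

PROOF : The letters $G$ and $I$ denote finite sets of positive integers. We write $G<I$ if every element of $G$ is smaller than every element of $I$. Put $\omega(I)=|I|/\min I$ and $\omega(\emptyset)=0$.

*Step 1: a tree of functionals.* Take $(u_n)$ and $M$ from (F3), and fix a free ultrafilter $\mathcal U$ on the positive integers. Call $G$ *full* if $|G|=\min G$, and *short* if $G=\emptyset$ or $|G|<\min G$.

For full $G$, the Hahn–Banach theorem gives $g_G\in MB_{Z^*}$ with $g_G(u_n)=1$ for $n\in G$. For nonempty short $G$, define $g_G$ as the weak limit of $g_{G\cup\{n\}}$ along $\mathcal U$, by downward induction on $|G|$ for each value of $\min G$. Then define $g_\emptyset$ by the same formula. In all cases $\|g_G\|\le M$ and $g_G(u_n)=1$ for $n\in G$.

Every finite set $G$ splits uniquely into consecutive pieces $G_1<\dots<G_r<G'$, where $r\ge0$, each $G_i$ is full and $G'$ is short. Put
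$$h_G=\sum_{i=1}^r(g_{G_i}-g_\emptyset)+(g_{G'}-g_\emptyset).$$
If $G<\{n\}$, then $h_{G\cup\{n\}}-h_G=g_{G'\cup\{n\}}-g_{G'}$. Hence, along $\mathcal U$,
$$h_{G\cup\{n\}}-h_G\to0\ \text{ weakly},\qquad(h_{G\cup\{n\}}-h_G)(u_n)\to1.\tag{4}$$

For $G<I$, put $h(G,I)=h_{G\cup I}-h_G$, which equals $h_{G'\cup I}-h_{G'}$. In the splitting of $G'\cup I$, the first piece contains $G'$. Every later full piece lies in $I$ and has at least $\min I$ elements. So there are at most $2+\omega(I)$ pieces, and
$$\|h(G,I)\|\le2M(3+\omega(I)).\tag{5}$$

*Step 2: a subsequence.* By (F4), regard $Z^*$ as a subspace of $\mathcal C[0,1]$, and fix a monotone basis of that space. We choose integers $m_1<m_2<\cdots$ with $m_k\ge8^k$, and partial sum projections $P_0=0,P_1,P_2,\dots$ of strictly increasing rank. Write
$$v_k=u_{m_k},\qquad\Xi_k=\{h(G,\{m_k\}):G\subset\{m_1,\dots,m_{k-1}\}\}.$$
We require that every $\xi\in\Xi_k$ satisfy, with $\delta_{jk}$ the Kronecker symbol,
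$$|\xi(v_j)-\delta_{jk}|\le8^{-k}\quad\text{for all }j,\tag{6}$$
$$\|P_j\xi\|\le8^{-k}\quad(j<k),\qquad\|\xi-P_j\xi\|\le8^{-j}\quad(j\ge k).\tag{7}$$

At stage $k$ we first choose $m_k$. It must give (6) for $j\le k$ and the first part of (7), as well as $|\xi(v_k)|\le8^{-k}$ for $\xi\in\Xi_1\cup\dots\cup\Xi_{k-1}$. These are finitely many conditions. Each holds on a member of $\mathcal U$, by (4), the finite rank of the $P_j$, and the weak nullity of $(u_n)$. We then choose $P_k$ so that $\|\xi-P_k\xi\|\le8^{-k}$ on the finite set $\Xi_1\cup\dots\cup\Xi_k$.

*Step 3: the functions $p$ and $q$.* For $k\ge0$, let $\Sigma_k$ consist of all finite convex combinations $\sum_i\mu_ih(G_i,I_i)$ such that
$$G_i<I_i,\qquad G_i\subset\{m_j:j\ge1\},\qquad I_i\subset\{m_j:j>k\},\qquad\sum_i\mu_i\omega(I_i)\le1.$$
We call the last sum the *cost* of the combination. Put
$$V=\{b\in Z^*:\|b-P_jb\|\le1+2^{-j}\text{ for all }j\ge0\},$$
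$$S_k=\{s\in\Sigma_k+V:s(v_j)\le1\text{ for all }j\}.$$
All these sets are convex and contain $0$. We have $\frac12B_{Z^*}\subset V\subset2B_{Z^*}$, and $\Sigma_k\subset8MB_{Z^*}$ by (5). Thus $S_0$ is bounded and contains $\frac12B_{Z^*}$. Define
$$q(u)=\sup_{s\in S_0}s(u).$$
Then $q(v_j)\le1$. Let $R$ be the set of all $s\in Z^*$ such that $s(u)+1\le\liminf_jq(u+v_j)$ for every $u\in Z$, and define
$$p(u)=\sup_{s\in R}s(u).$$
Then (i) holds, and $p\le q$ by the sublinearity of $q$. The case $k=0$ of the next step gives $p\ge q/2\ge\frac14\|\cdot\|$.

*Step 4: $S_k\subset(1+8^{-k})R$.* Let $s=\sigma+b\in S_k$, where $b\in V$ and $\sigma=\sum_i\mu_ih(G_i,I_i)$ as above. Put $\theta=(1+8^{-k})^{-1}$, and for large $j$ let
$$\tau_j=\theta\sum_i\mu_ih(G_i,I_i\cup\{m_j\})+(1-\theta)h(\emptyset,\{m_j\}).$$
Adding $m_j$ increases each $\omega(I_i)$ by at most $1/m_{k+1}\le8^{-k-1}$. The cost of $\tau_j$ is therefore at most $\theta(1+8^{-k-1})+1/m_j$. So $\tau_j\in\Sigma_0$ for large $j$.

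Also $\tau_j=\theta\sigma+\zeta_j$ with $\zeta_j\in\operatorname{co}\Xi_j$. Hence
$$s_j:=\theta s+\zeta_j=\tau_j+\theta b\in\Sigma_0+V.$$
By (6), $s_j(v_i)\le\theta+8^{-j}$ for $i\ne j$, and $s_j(v_j)\to1$. So there are numbers $\gamma_j\ge1$ with $\gamma_j\to1$ and $s_j/\gamma_j\in S_0$.

The sequence $(\zeta_j)$ is bounded in the reflexive space $Z^*$. By (7), every $P_i$ vanishes at its weak cluster points, so it is weakly null. Consequently, for each $u\in Z$,
$$q(u+v_j)\ge\gamma_j^{-1}s_j(u+v_j)\to\theta s(u)+1.$$
This shows that $\theta s\in R$.

*Step 5: if $s\in S_0$ and $\|P_ks\|\le2^{-k-1}$, then $s\in(1+4^{-k})S_k$.* Write $s=\sigma+b$ as before. Telescoping each $h(G_i,I_i)$ expresses $\sigma$ as a finite sum $\sum_r\sigma_r$ with $\sigma_r\in\operatorname{co}(\Xi_r\cup\{0\})$.

Move the elements of $I_i$ that do not exceed $m_k$ into $G_i$. This does not increase the cost, and it shows that $\sigma'=\sum_{r>k}\sigma_r\in\Sigma_k$. Put
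$$b'=s-\sigma'=b+\sum_{r\le k}\sigma_r.$$
For $j\ge k$, (7) gives
$$\|b'-P_jb'\|\le1+2^{-j}+k8^{-k}.$$
It also gives $\|P_kb'\|\le2^{-k-1}+\sum_{r>k}8^{-r}$. So, for $j<k$,
$$\|b'-P_jb'\|\le\|b'-P_kb'\|+2\|P_kb'\|\le1+2^{1-k}+(k+1)8^{-k}.$$
Since $k+1\le2^k$, both bounds are at most $1+2^{-j}+4^{-k}$. Thus $b'\in(1+4^{-k})V$. Together with $\sigma'\in\Sigma_k$ and $s(v_j)\le1$, this proves the claim.

*Step 6: the compact set.* Regard each $P_k$ as an operator from $Z^*$ to $\mathcal C[0,1]$. Let $Q\subset Z^{**}=Z$ be the closed convex hull of the sets $24\cdot2^{-k}P_k^*(B_{\mathcal C[0,1]^*})$. These sets are bounded and finite-dimensional, and they shrink to $0$. Hence $Q$ is compact. Its support function is
$$\nu(s)=24\sup_k2^{-k}\|P_ks\|.$$

Let $s\in S_0\setminus\{0\}$. Since $P_0s=0$ and $P_ks\to s$, there is $k\ge0$ with $\|P_ks\|\le2^{-k-1}$ and $\|P_{k+1}s\|>2^{-k-2}$. Then $\nu(s)\ge3\cdot4^{-k}$. By Steps 4 and 5, for all $u\in Z$,
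$$s(u)\le(1+4^{-k})(1+8^{-k})p(u)\le(1+\nu(s))p(u).$$
By continuity, the inequality $s\le(1+\nu(s))p$ holds for all $s$ in the norm closure of $S_0$. Since $Z$ is reflexive and $S_0$ is convex, this closure is $\{s:s\le q\}$.

Suppose that $p(u)\le1$ and that $u$ lies outside the closed convex set $\{q\le1\}+Q$. Separation gives $s\in Z^*$ with $\sup_{\{q\le1\}}s=1$ and $s(u)>1+\nu(s)$. Then $s\le q$, which contradicts the inequality just proved. Hence $\{p\le1\}\subset\{q\le1\}+Q$. For $u\ne0$ with $p(u)\le1$, apply this inclusion to $u/p(u)$ and use $p(u)Q\subset Q$. This gives (ii). ∎

PROOF OF THEOREM 3.3 : By Lemma 3.1, $\operatorname{Min}F(E)\ne\emptyset$. The space $Y$ is reflexive by (F3), and lower limits are closed. It therefore suffices to treat a point $y\in\operatorname{Min}D$ with a functional $s$ as in Lemma 3.5.

If $y\notin\liminf\operatorname{Min}F_n(E_n)$, Lemma 3.2(iii) gives $\limsup(C-c_k)\subset A+C$, where $A=F(x)-y$ and $\|c_k\|=\delta>0$. The compact set $A$ lies in $D-y$, so it satisfies the hypotheses of Lemma 3.6. This is a contradiction. ∎

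PROOF OF THEOREM 3.4 : If $Y$ is not reflexive, use the example with $r_n=1$ from the proof of Theorem 3.2. Assume now that $Y$ is reflexive.

A closed subspace of codimension two also lacks the Banach–Saks property. By (F2) we may therefore identify $Y$ with $\mathbb R\times\mathbb R\times Z\times Z'$, where $Z$ is separable, reflexive and lacks the property. Take $p,q,v_j,Q$ from Lemma 3.7. The cone
$$C=\{(t,\alpha,u,u'):|\alpha|\le t,\ q(u)+\|u'\|\le t\}$$
is admissible, with $l$ a multiple of $t$.

*The limit problem.* Let $H=\{0\}\times\mathbb R\times Z\times\{0\}$ and
$$X=E=\{(0,\beta,w,0):|\beta|\le1,\ q(w)\le1\}.$$
We give $X$ the weak topology, in which it is compact and metrizable. Put
$$A=\{0\}\times[-1,1]\times Q\times\{0\},\qquad A_0=\{(-2,\pm3,0,0)\},\qquad F(x)=(x+A)\cup A_0.$$
The values of $F$ are norm compact, and $F(E)=(E+A)\cup A_0$ is weakly compact. In particular $F(E)+C$ is weakly closed. The set $\operatorname{epi}F$ is closed because $A+C$ and $A_0+C$ are weakly closed. Since $H\cap(-C)=\{0\}$ and $A_0\cap(-C)=\emptyset$, we have $0\in\operatorname{Min}F(E)$.

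*The approximate problems.* Let $\Gamma$ be a countable norm dense additive subgroup of $H$ that contains a dense subset of $A$. Write $\Gamma$ as an increasing union of finite sets $\Gamma_n\ni0$. By Lemma 3.7(i), we can choose $j_n\ge n$ such that
$$q(z+v_{j_n})\ge p(z)+1-1/n\tag{8}$$
whenever $z$ is the $Z$-component of a point of $\Gamma_n-\Gamma_n$. Put $c_n=(1,0,v_{j_n},0)\in C$ and
$$E_n=E\cap\Gamma_n,\qquad F_n(x)=\{x-c_n\}\cup\big((x+A)\cap\Gamma_n\big)\cup A_0.$$
The images $F_n(E_n)$ are finite and uniformly bounded, so (a) and (e) hold. Condition (c) is clear.

*Failure of (S).* Every point $y\in F_n(E_n)$ either has first coordinate at most $-1$ or belongs to $\Gamma_n$. If $y\in\Gamma_n\cap E=E_n$, then $y-c_n\in F_n(E_n)$, so $y$ is not efficient. Hence
$$\operatorname{Min}F_n(E_n)\subset\{t\le-1\}\cup(H\setminus E).$$
The set on the right is at positive distance from $0$, so (S) fails.

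*Verification of (b).* Let $x\in E\cap\Gamma$ and $y\in\big((x+(A\cap\Gamma))\cup A_0\big)+C$. Then $(x,y)\in\operatorname{epi}F_n$ for large $n$. Such pairs are dense in $\operatorname{epi}F$, because $E$ is a convex body in $H$. So $\operatorname{epi}F\subset\liminf\operatorname{epi}F_n$.

Conversely, let $(x_n,y_n)\in\operatorname{epi}F_n$ converge to $(x,y)$ along a subsequence. If infinitely many of these pairs lie in the closed set $\operatorname{epi}F$, we are done. Otherwise we may assume that $y_n-x_n+c_n\in C$. Write
$$x_n=(0,\beta_n,w_n,0),\qquad x=(0,\beta,w,0),\qquad y=(t,\alpha,u,u').$$
Since $q$ is Lipschitz,
$$|\alpha-\beta|\le t+1,\qquad\limsup_nq(u-w_n+v_{j_n})+\|u'\|\le t+1.\tag{9}$$
The functions $p$ and $q$ are weakly lower semicontinuous, $w_n\to w$ weakly, and $v_{j_n}\to0$ weakly. So (9) gives
$$q(u-w)+\|u'\|\le t+1.\tag{10}$$
If $\tilde u$ is the $Z$-component of a point of $\Gamma$, then (8) gives $\liminf_nq(\tilde u-w_n+v_{j_n})\ge p(\tilde u-w)+1$. Letting $\tilde u\to u$ and using (9), we obtain
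$$p(u-w)+\|u'\|\le t.\tag{11}$$
In particular $t\ge0$.

Suppose first that $t\le1$. By (11) and Lemma 3.7(ii), there is $a\in Q$ with $q(u-w-a)+\|u'\|\le t$. By (9), there is $\alpha'\in[-1,1]$ with $|\alpha-\beta-\alpha'|\le t$. Thus $y\in x+A+C$.

Suppose next that $t\ge1$. By (9) and (10), $|\alpha|\le t+2$ and $q(u)+\|u'\|\le t+2$. Moreover $\big||\alpha|-3\big|\le\max(3,t-1)\le t+2$. Thus $y\in A_0+C$.

In both cases $(x,y)\in\operatorname{epi}F$, and (b) is proved. ∎

## 4. CONCLUSIONS

For cones with interior points and a bounded base, we have determined the Banach spaces in which conditions (a) and (d) of Huang's theorem are always superfluous. They are exactly the reflexive spaces, and the positive result extends to limit maps with compact convex values. For limit maps with arbitrary compact values and a weakly closed upper image, conditions (b), (c) and (e) give stability for all such cones exactly in the spaces with the Banach–Saks property.

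One question remains open. In the reflexive case, the limit map constructed for Theorem 3.4 is not upper semicontinuous for the norm of $Y$. If the limit map is required to be norm upper semicontinuous, our results show that the Banach–Saks property is sufficient and that reflexivity is necessary. We do not know whether reflexivity is sufficient for that smaller class.
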